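# Online learning of quantum states under arbitrary structure

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner of quantum states predicts the outcome probabilities of a stream of measurements and is compared with the best fixed state. Its optimal regret is known when the measurements are restricted only in rank, Frobenius norm or sparsity. An experiment, however, offers one particular family of measurements, which can be far easier than these parameters suggest.

We characterize the regret for every family. When the measurement schedule is announced in advance, the minimax regret over $T\ge k$ rounds is, up to universal constants, $\sqrt{T/k}$ times the minimax regret over $k$ rounds. Here $k$ can be the number of qubits or the logarithm of the rank of the effects. For an adversary choosing adaptively among $m$ effects, the same formula holds up to a factor $O(\log^2 m)$, and some power of $\log m$ is unavoidable. As a consequence, the type 2 constant of any space of $d\times d$ matrices under the operator norm is attained, up to a constant, on $O(\log d)$ vectors. For sets of Pauli observables we identify the governing parameter up to logarithmic factors: it is the largest commutation index of an independent subset.

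## 1 Introduction

Reconstructing an $n$-qubit state takes exponentially many copies, but predicting how it responds to measurements is much cheaper. Aaronson, Chen, Hazan, Kale and Nayak [ACHKN18] showed that prediction remains possible when an adversary selects the measurements and the losses. Over $T$ rounds, their learner loses only $O(\sqrt{nT})$ more than the best state in hindsight.

This guarantee covers all two-outcome measurements, whereas a laboratory uses few of them. Bansal and Liu [BL26] therefore asked how the regret depends on the structure of the measurements. They proved that effects of Frobenius norm at most $B$ have minimax regret $\Theta(\sqrt{T\ln(1+B^2)})$, and that sparsity in the Pauli basis gives no improvement. Their lower bounds follow one recipe. The adversary announces at most $n$ effects, repeats each for a block of rounds, and supplies random labels.

**Families that arise in practice.** These results describe the hardest family with a given norm or sparsity. They do not describe a particular family, such as the Pauli terms of one Hamiltonian or the checks of one code. For example, $n$ independent commuting Pauli observables and $n$ anticommuting ones have the same ranks, norms and Pauli sparsity, yet their regrets are of order $\sqrt{nT}$ and $\sqrt T$. A family might also be hard only because very many noncommuting effects act together, in which case the recipe above would miss its difficulty. We address the following question:

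> *What determines the regret of an arbitrary family of measurements, and can it always be detected on a few of them?*

### 1.1 Our directions and contributions

The formal statements appear in Section 2.

*Our main result is that, for every family of effects, repeating at most $n$ of them with random labels is an optimal announced strategy for the adversary, up to a universal constant. For effects of rank $r$, about $\log r$ of them suffice.*

One number therefore governs all longer horizons. The family may be infinite, and it need not have any symmetry or contain commuting effects. The theorem also says exactly when structure fails to help: the family must contain a random access code of length $\Omega(n)$ with constant margin.

*Against an adaptive adversary with $m$ effects, the same number governs the regret up to a factor $O(\log^2 m)$.*

For families of polynomial size this loss is polylogarithmic in $n$. We show that the dependence on $m$ cannot be removed.

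*For Pauli measurements, what matters is how strongly a single state can polarize an independent set of the observables.*

## 2 Technical results

### 2.1 Background: Online learning with a fixed family of effects

Let $\mathcal E$ be a set of effects $0\preceq E\preceq\mathbb 1$ on $\mathbb C^d$, where $d=2^n$. In round $t$ the learner outputs a state $\rho_t$. The adversary then reveals $E_t\in\mathcal E$ and a convex $L$-Lipschitz loss $\ell_t$. The regret is
$$\sum_{t=1}^T\ell_t(\operatorname{tr}E_t\rho_t)-\min_\rho\sum_{t=1}^T\ell_t(\operatorname{tr}E_t\rho).$$
We write $R_T(\mathcal E)$ for the minimax value of this *adaptive* game.

In the *announced* (or transductive) game, the adversary publishes $E_1,\dots,E_T$ before the first round and still chooses the losses adaptively. Its value is $R_T^{\rm an}(\mathcal E)\le R_T(\mathcal E)$. The lower bounds of [BL26] hold in this game. By a standard argument (Lemma 3.1), $R_T^{\rm an}=Lr_T$, where
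$$r_T:=\sup_{E_1,\dots,E_T\in\mathcal E}\mathbb E\,\lambda_{\max}\Big(\sum_{t=1}^T\epsilon_tE_t\Big)$$
and the $\epsilon_t$ are independent uniform signs.

We use two size parameters:
$$\omega:=\sup_{E\in\mathcal E}\big(\lambda_{\max}(E)-\lambda_{\min}(E)\big),\qquad B:=\sup_{E\in\mathcal E}\|E-\lambda_{\min}(E)\mathbb 1\|_F.$$
We assume $\omega>0$, since otherwise the regret is zero.

**Related works.** Cheng, Hsieh and Yeh [CHY16] bounded the Rademacher complexity of quantum states by $O(\sqrt{nT})$. Chen and Wang [CW20] obtained regret $O(LB\sqrt T)$, which [BL26] improved exponentially in $B$. Gong, Li, Wang and Zhang [GLWZ25] adapt to the comparator state instead of the measurements. Matrix concentration inequalities [BBvH23] give sharp estimates for sums that are sufficiently close to free, but not for arbitrary families.

The closest precedent for our main theorem is due to Tomczak-Jaegermann [TJ79]. She showed that the type 2 constant of an $N$-dimensional normed space is attained, up to a constant, on $N$ vectors. For $n$-qubit effects this gives about $4^n$ measurements, where we need $n$.

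The commutation index of a set of Pauli observables is studied in [HO22, XSW24, KGKB25, ACKK25]. Our proof uses the Wigner distribution of noncommuting observables, whose support property is due to Anderson [And69] (see also [SW20]). It also uses the disambiguation argument of Alon, Hanneke, Holzman and Moran [AHHM21] and the double sampling idea of Vapnik and Chervonenkis [VC71].

### 2.2 Our results

**Theorem 2.1 (Tight minimax regret for every family).** *Let $\mathcal E$ be any family of effects and let $k\ge\log_2(1+B^2/\omega^2)$ be an integer. For all $T\ge k$,*
$$\frac{L}{\sqrt8}\sqrt{\frac Tk}\;r_k\ \le\ R^{\rm an}_T(\mathcal E)\ \le\ CL\sqrt{\frac Tk}\;r_k,$$
*where $C$ is a universal constant. The upper bound holds for all $T\ge1$.*

The proof is given in Section 4. It does not require $d$ to be a power of two.

**Remark 2.2.** Since $B^2\le(d-1)\omega^2$, one may always take $k=n$. For effects of rank at most $r$, one may take $k=\lceil\log_2(1+r)\rceil$. The trivial estimate $r_k\le k\omega/2$ recovers the bound of [BL26] in the announced game. For a family of $m$ effects, $(2m)^k$ eigenvalue computations give $r_k$, and hence the regret at all longer horizons up to a constant.

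Call $E_1,\dots,E_s$ a *random access code with margin $\gamma$* if there are numbers $a_i$ such that, for every $\sigma\in\{\pm1\}^s$, some state satisfies $\operatorname{tr}E_i\rho=a_i+\gamma\sigma_i$ for all $i$.

**Corollary 2.3 (When structure does not help).** *If $R_T^{\rm an}(\mathcal E)\ge\eta L\sqrt{nT}$ for some $T$ and some $\eta\in(0,1]$, then $\mathcal E$ contains a random access code of length at least $c\eta^2n$ with margin $c\eta$, where $c>0$ is universal. Conversely, a code of length $s$ with margin $\gamma$ forces $R_T^{\rm an}(\mathcal E)\ge L\gamma\sqrt{sT/8}$ for $T\ge s$.*

**Corollary 2.4 (Type 2 with logarithmically many vectors).** *Let $X_1,\dots,X_T$ be $d\times d$ matrices of operator norm one, and let $k=\lceil\log_2 2d\rceil$. For every $a\in\mathbb R^T$,*
$$\mathbb E\Big\|\sum_{t=1}^T\epsilon_ta_tX_t\Big\|\le C\|a\|_2\max_{t_1,\dots,t_k\in[T]}\frac1{\sqrt k}\,\mathbb E\Big\|\sum_{i=1}^k\epsilon_iX_{t_i}\Big\|.$$

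The maximum is at most $\sqrt k$, which gives the familiar factor $\sqrt{\log d}$. Whatever part of that factor is really present is therefore visible on $k$ summands.

The next two results concern the adaptive game and are proved in Appendix A.

**Theorem 2.5 (Adaptive adversaries).** *If $|\mathcal E|=m$, $k$ is as in Theorem 2.1 and $T\ge k$, then*
$$\frac L{\sqrt8}\sqrt{\frac Tk}\;r_k\ \le\ R_T(\mathcal E)\ \le\ CL\ln^2(2m)\sqrt{\frac Tk}\;r_k.$$

**Proposition 2.6 (The dependence on $m$ is necessary).** *For infinitely many $n$ there is a family of $2^{\operatorname{poly}(n)}$ effects on $n$ qubits with $R_T\le3L\sqrt T$ for all $T\le n$, but $R_T=\Omega(L\sqrt{nT/\ln n})$ for some larger $T$.*

Finally, let $\mathcal P$ be a set of non-identity Pauli strings and let $\mathcal E_{\mathcal P}=\{(\mathbb 1+P)/2:P\in\mathcal P\}$. Call a set of strings *independent* if the corresponding vectors in $\mathbb F_2^{2n}$ are linearly independent. Define
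$$\beta_\star:=\max_{S\subseteq\mathcal P\text{ independent}}\ \max_\rho\ \sum_{P\in S}(\operatorname{tr}P\rho)^2\ \in[1,2n].$$
The inner maximum is the unnormalized commutation index of $S$.

**Theorem 2.7 (Regret for any set of Pauli observables).** *For $T\ge2n$,*
$$L\sqrt{\beta_\star T/32}\ \le\ R_T^{\rm an}(\mathcal E_{\mathcal P})\ \le\ CL\sqrt{\beta_\star T\ln(4n/\beta_\star)}.$$
*The same bounds hold for $R_T(\mathcal E_{\mathcal P})$, with an extra factor $\ln^2(2|\mathcal P|)$ on the right.*

The proof is in Appendix B. In particular, the announced regret is $\Omega(L\sqrt{nT})$ if and only if $\beta_\star=\Omega(n)$. We do not know whether the factor $\ln(4n/\beta_\star)$ is needed.

| Admissible effects | Previous upper bound | This work |
|---|---|---|
| Any family, announced | $O(L\sqrt{T\ln(1+B^2)})$ [BL26] | $\Theta(Lr_k\sqrt{T/k})$ |
| Any $m$ effects, adaptive | $O(L\sqrt{T\ln(1+B^2)})$ [BL26] | $Lr_k\sqrt{T/k}$, within $O(\ln^2 2m)$ |
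| Any $\operatorname{poly}(n)$ Pauli strings, adaptive | $O(L\sqrt{nT})$ [ACHKN18] | $L\sqrt{\beta_\star T}$, within $\operatorname{polylog}(n)$ |

*Table 1: Regret bounds for a given family of effects.*

## 3 Preliminaries and notation

The letters $C,c$ denote positive universal constants that may change between occurrences. A *list* of length $j$ is an element $I\in[T]^j$. Sums and products over $i\in I$ count repetitions. For $z\in\mathbb R^T$ and $Q\subseteq\mathbb R^T$, put $z_I=(z_i)_{i\in I}\in\mathbb R^j$ and $Q_I=\{z_I:z\in Q\}$. For real $x>0$, the number of subsets of $[b]$ of size at most $x$ satisfies
$$\tbinom b{\le x}\le(e+eb/x)^x.\tag{1}$$

### 3.1 Widths and standard inequalities

The support function of a bounded set $Q$ is $h_Q(x)=\sup_{z\in Q}\langle x,z\rangle$. Its Gaussian width is $w(Q)=\mathbb E\,h_Q(g)$, where $g$ is standard Gaussian. We use the following known facts.

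**(F1) Comparison and contraction** [LT91]. We have $\mathbb E\,h_Q(\epsilon)\le\sqrt{\pi/2}\,w(Q)$. If $\phi$ is $\lambda$-Lipschitz, then $\mathbb E\sup_{z\in Q}\sum_i\epsilon_i\phi(z_i)\le\lambda\,\mathbb E\,h_Q(\epsilon)$.

**(F2) Urysohn's inequality** [Pis89]. A compact set $Q\subset\mathbb R^j$ has volume at most $(Cw(Q)/j)^j$.

**(F3) Majorizing measures and chaining** [Tal14]. Let $Y\subset\mathbb R^j$ be finite. For increasingly fine partitions $\mathcal A=(\mathcal A_l)_{l\ge0}$ of $Y$, let $\mathcal A_l(y)$ be the part containing $y$, and put
$$\gamma(\mathcal A)=\max_{y\in Y}\sum_l2^{l/2}\operatorname{diam}\mathcal A_l(y),$$
with Euclidean diameters. Some $\mathcal A$ with $|\mathcal A_l|\le2^{2^l}$ has $\gamma(\mathcal A)\le Cw(Y)$. Conversely, if $|\mathcal A_l|\le e^{C_02^l}$ for all $l$, then $w(Y)\le C_1(\operatorname{diam}Y+\gamma(\mathcal A))$, where $C_1$ depends only on $C_0$.

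**(F4) Paley–Wiener–Schwartz** [Hör90, Theorem 7.3.1]. Let $Q\subset\mathbb R^T$ be compact and convex. If $F$ is entire and $|F(\zeta)|\le M(1+\|\zeta\|)^Me^{h_Q(\operatorname{Re}\zeta)}$ for some $M$, then $F$ is the Laplace transform of a distribution supported in $Q$.

**(F5) Combinatorial dimension** [MV02, Theorems 3.1 and 4.1]. For compact convex $K\subseteq[-1,1]^j$, let $v(K,\theta)$ be the largest dimension of a coordinate projection of $K$ that contains an axis-parallel cube of side $\theta$. Let $N_\infty(K,\theta)$ be the covering number of $K$ in the sup norm. For $0<\theta\le1$,
$$\ln N_\infty(K,\theta)\le Cv(K,\theta/8)\ln^2\frac{2j}\theta,\qquad w(K)\le C\sqrt j\int_{cw(K)/j}^1\sqrt{v(K,cx)}\,\ln\frac2x\,dx.$$

### 3.2 The announced game

The first lemma is the standard formula for transductive regret; see [CS11].

**Lemma 3.1.** $R_T^{\rm an}(\mathcal E)=Lr_T$.

*Proof.* Take $L=1$. Against the random losses $\ell_t(z)=-\epsilon_tz$, every learner has expected loss zero. This gives the lower bound.

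For the upper bound, let $\gamma_t\in[-1,1]$ be a subgradient of $\ell_t$ at the learner's prediction. Put $S_t=-\sum_{s\le t}\gamma_sE_s$ and $\Phi_t(S)=\mathbb E\lambda_{\max}(S+\sum_{s>t}\epsilon_sE_s)$. The number
$$z_t=\tfrac12\big(\Phi_t(S_{t-1}+E_t)-\Phi_t(S_{t-1}-E_t)\big)$$
lies between the extreme eigenvalues of $E_t$, so the learner can choose $\rho_t$ with $\operatorname{tr}E_t\rho_t=z_t$. The convex function $\gamma\mapsto\gamma z_t+\Phi_t(S_{t-1}-\gamma E_t)$ equals $\Phi_{t-1}(S_{t-1})$ at $\gamma=\pm1$. Summing over $t$ gives $\sum_t\gamma_tz_t+\lambda_{\max}(S_T)\le\Phi_0(0)\le r_T$. By convexity of the losses, the left side bounds the regret. ∎

**Lemma 3.2.** *If $j\le s$, $E_1,\dots,E_j\in\mathcal E$ and $a\in\mathbb R^j$, then*
$$f(a):=\mathbb E\lambda_{\max}\Big(\sum_i\epsilon_ia_iE_i\Big)\le\sqrt{8/s}\;r_s\|a\|_2.$$

*Proof.* The function $f$ is convex, positively homogeneous and even in each coordinate. Hence it is nondecreasing in each $|a_i|$. Normalize $\|a\|_2^2=s$ and repeat $E_i$ exactly $\lceil a_i^2\rceil$ times, using at most $2s$ rounds. The sum $X_i$ of the signs in block $i$ satisfies $\mathbb E|X_i|\ge|a_i|/\sqrt2$ by Khintchine's inequality. By Jensen's inequality, $f(a)/\sqrt2\le\mathbb Ef(X)\le r_{2s}\le2r_s$, since $r_T$ is nondecreasing and subadditive. ∎

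Taking $j=1$ gives
$$\omega/2\le\sqrt{8/k}\;r_k.\tag{2}$$

## 4 Tight minimax regret for arbitrary families

### 4.1 Upper bound by localizing a Wigner function

The number $r_k$ controls the set of prediction vectors on any $k$ rounds. For a general convex set, such as a cube, this gives no bound better than linear growth in $T$. We first show that it does control subsets with $e^{O(k)}$ points.

We then reduce quantum states to such a subset. The reduction uses a signed density on the prediction vectors whose low-dimensional marginals have small total variation. To use it, we cut the set into small cells that can be recognized from few coordinates.

#### Thin sets

For an integer $s\ge1$, call a nonempty compact convex set $Q\subset\mathbb R^T$ *$s$-thin* if
$$w(Q_I)\le\sqrt{js}+2j\quad\text{for every list $I$ of every length $j$}.$$
Write $D=Q-Q$. By (F1), an $s$-thin set satisfies
$$\mathbb E\,h_{D_I}(\epsilon)\le3(\sqrt{js}+2j).\tag{3}$$
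Taking $j=1$ shows that $\|u\|_\infty\le9\sqrt s$ for $u\in D$.

**Lemma 4.1.** *Let $Q$ be $s$-thin and let $I=(i_1,\dots,i_b)$ be a list.*

*(a) The set $Q_I$ meets at most $e^{C(s+b)}$ cubes of the integer grid.*

*(b) Let $\theta\ge24$ and $v=144s/\theta^2$. There is a family $\mathcal S$ of subsets of $[b]$, with $\ln|\mathcal S|\le2v\ln^2(e+eb/v)$, such that every $u\in D$ has an $S\in\mathcal S$ with*
$$\{a:|u_{i_a}|>2\theta\}\subseteq S\subseteq\{a:|u_{i_a}|>\theta\}.$$

*Proof.* (a) The cubes lie in $Q_I+[-1,1]^b$, whose width is at most $\sqrt{bs}+3b$. By (F2), its volume is at most $C^b(3+\sqrt{s/b})^b\le e^{C(s+b)}$.

(b) We follow [AHHM21]. Let $u$ give position $a$ the label 1 if $|u_{i_a}|>2\theta$, the label 0 if $|u_{i_a}|\le\theta$, and no label otherwise. A class $H\subseteq D$ *shatters* a set of positions if its members realize every labeling of that set. If $D$ shatters $j$ positions, then summing over those positions and using (F1) and (3) gives
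$$j\theta/2\le\mathbb E\sup_{u\in D}\sum_a\epsilon_a\big(|u_{i_a}|-3\theta/2\big)\le3\sqrt{js}+6j.$$
Since $\theta\ge24$, this implies $j\le v$.

Let $\operatorname{sh}(H)$ count the sets shattered by $H$. For a fixed position, let $H_0$ and $H_1$ consist of the members giving it labels 0 and 1. Then $\operatorname{sh}(H)\ge\operatorname{sh}(H_0)+\operatorname{sh}(H_1)$. Indeed, sets shattered by $H_0$ or $H_1$ omit that position, and a set shattered by both is still shattered by $H$ after the position is added.

Given $u$, start with $H=D$ and scan the positions in order. At each position, guess the label $x$ with the larger $\operatorname{sh}(H_x)$, choosing 0 in a tie. If $u$ has the opposite label, record that label and replace $H$ by $H_{1-x}$. Otherwise record the guess and keep $H$. Let $S$ be the set of positions recorded as 1. It satisfies the required inclusions.

Each correction at least halves $\operatorname{sh}(H)$, and $u$ stays in $H$. By (1), there are at most $M=v\log_2(e+eb/v)$ corrections. Their positions determine $S$, so $|\mathcal S|\le\binom b{\le M}$. Applying (1) again, with $M\ge v$, gives the bound. ∎

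The next lemma is the combinatorial core of the proof. Part (a) says that the cells are small, and part (b) says that they can be recognized from few coordinates.

**Lemma 4.2 (Partition lemma).** *Every $s$-thin set $Q$ has a partition into at most $e^{Cs}$ Borel cells such that each cell $\Gamma$ has the following properties.*

*(a) For a uniformly random list $I$ of any length $p$,*
$$\mathbb E_I\sup_{u\in\Gamma-\Gamma}\prod_{i\in I}(1+|u_i|)^4\le e^{C(s+p)}.$$

*(b) On $Q$, the indicator of $\Gamma$ is a sum of at most $e^{Cs}$ Borel functions, each bounded by 1 in absolute value and each depending on at most $Cs$ coordinates.*

*Proof.* Put
$$\theta_l=24\cdot4^l,\qquad q_l=3(l+1)^{3/2},\qquad b_l=s\lceil256^{q_l}\rceil,$$
and note that $\sum_{l\ge0}1/q_l<1$. We use the levels $0\le l\le\bar l$, where $\bar l$ is the first index with $\theta_{\bar l}\ge9\sqrt s$.

For lists $J$ and $I$, consider the vectors $u\in D$ with $|u_i|\le\theta_l$ for all $i\in J$. Let $N_l(J,I)$ be the largest number of positions of $I$ at which one such vector has $|u_i|>2\theta_l$.

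*Step 1: a sampling inequality.* Let $J$ and $I$ be independent uniform lists of lengths $b_l$ and $p$, where $1\le p\le b_{l+1}$. We claim that
$$\mathbb E\,(1+b_l/p)^{N_l(J,I)}\le\exp\big(Cs(l+1)^316^{-l}\big).\tag{4}$$
Draw a uniform list of length $b_l+p$, and then assign a uniformly random set of $p$ positions to $I$ and the rest to $J$. Let $\mathcal S$ be the family from Lemma 4.1(b) for the whole list, with $\theta=\theta_l$. It does not depend on the assignment.

The set $S$ of a vector attaining $N_l(J,I)$ has at least $N_l(J,I)$ elements, all assigned to $I$. A fixed $S$ is assigned entirely to $I$ with probability at most $(1+b_l/p)^{-|S|}$. Thus, conditionally on the whole list, the expectation in (4) is at most $|\mathcal S|$. Here $v=s16^{-l}/4$ and $\ln(e+e(b_l+p)/v)\le C(l+1)^{3/2}$, which proves (4).

*Step 2: fixing the samples.* Let $J_0,\dots,J_{\bar l},I$ be independent uniform lists of lengths $b_0,\dots,b_{\bar l},s$. Hölder's inequality and (4) with $p=s$ give
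$$\mathbb E\prod_l256^{N_l(J_l,I)}\le\prod_l\big(\mathbb E\,256^{q_lN_l(J_l,I)}\big)^{1/q_l}\le e^{Cs}.$$
For $l<\bar l$, put $\nu_l=N_l(J_l,J_{l+1})$. Since $q_{l+1}-q_l\le C\sqrt{l+1}$, we have $\ln(1+b_l/b_{l+1})\ge e^{-C\sqrt{l+1}}$. Jensen's inequality and (4) with $p=b_{l+1}$ give
$$\mathbb E\sum_l4^l\nu_l\le Cs\sum_l(l+1)^3e^{C\sqrt{l+1}}4^{-l}\le C's.$$
By Markov's inequality, we can fix the lists $J_l$ so that
$$\mathbb E_I\prod_l256^{N_l(J_l,I)}\le e^{Cs}\qquad\text{and}\qquad\nu_l\le Cs4^{-l}\ \text{ for all }l<\bar l.\tag{5}$$
Using (1) with $x=Cs4^{-l}$, it follows that
$$b_0+\sum_l\nu_l\le Cs,\qquad\prod_l\tbinom{b_{l+1}}{\le\nu_l}\le e^{Cs}.\tag{6}$$

*Step 3: the cells.* We refine $Q$ in stages, so that two points in the same cell of stage $l$ differ by at most $\theta_l$ on $J_l$. At stage 0, split $Q$ according to the values $\lfloor z_i\rfloor$ for $i\in J_0$.

Given a cell of stage $l<\bar l$, fix a point $y$ in it. For $z$ in that cell, let $V(z)$ be the set of positions of $J_{l+1}$ at which $|z_i-y_i|>2\theta_l$. By the definition of $\nu_l$, we have $|V(z)|\le\nu_l$. Split the cell according to $V(z)$ and the values $\lfloor z_i\rfloor$ on $V(z)$. Two points in one new cell differ by at most $4\theta_l=\theta_{l+1}$ on $J_{l+1}$, as required.

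A final cell is determined by its sequence of sets $V$ and by the integer parts of $z$ on $J_0$ and on those sets. By (6), there are at most $e^{Cs}$ such sequences, each involving at most $Cs$ coordinates. Lemma 4.1(a) then bounds the number of cells by $e^{Cs}$.

*Step 4: the two properties.* Every $u\in\Gamma-\Gamma$ is bounded by $\theta_l$ on $J_l$ for all $l$. Moreover, for every coordinate $i$,
$$(1+|u_i|)^4\le49^4\prod_l256^{\mathbf 1[|u_i|>2\theta_l]}.$$
Thus (5) gives (a) for $p=s$. For general $p$, extend the list to $\lceil p/s\rceil$ independent blocks of length $s$, which can only increase the product, and bound each block separately.

For (b), we have $|V(z)|\le\nu_l$ throughout a cell of stage $l$. On that cell, inclusion–exclusion therefore gives
$$\mathbf 1[V(z)=V]=\sum_{U\supseteq V,\ |U|\le\nu_l}(-1)^{|U\setminus V|}\,\mathbf 1[U\subseteq V(z)].$$
The term indexed by $U$ extends to a function on $\mathbb R^T$ that depends only on the coordinates in $U$. Multiply these expressions over the stages leading to $\Gamma$, together with the indicators of the prescribed integer parts. By induction on the stage, the product equals $\mathbf 1_\Gamma$ on $Q$. Expanding it and using (6) proves (b). ∎

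**Lemma 4.3 (Small subsets).** *If $Q\subset\mathbb R^T$ is $k$-thin and $Y\subseteq Q$ has at most $e^{C_0k}$ points, then $w(Y)\le C_1\sqrt{kT}$, where $C_1$ depends only on $C_0$.*

*Proof.* For $2^l\le k$, put $\delta_l=\sqrt{k/2^l}\ge1$. The set $Q/\delta_l$ is $2^l$-thin. Lemma 4.2, with $s=p=2^l$, gives a partition $\mathcal C_l$ of $Q$ into at most $e^{C2^l}$ cells. The difference $u$ of two points in one cell satisfies $\frac1T\sum_iu_i^4\le C\delta_l^4$.

Let $I$ be a uniform list of length $k$. Put $\phi_l(x)=\min(x^2,\delta_l^3)$ and
$$X_l=\sup_{u\in D}\Big(\frac1T\sum_{i=1}^T\phi_l(u_i)-\frac1k\sum_{i\in I}\phi_l(u_i)\Big)\ge0.$$
The function $\phi_l$ is $2\delta_l^{3/2}$-Lipschitz. Symmetrization, (F1) and (3) give $\mathbb EX_l\le36\delta_l^{3/2}$. Since $x^2\le\phi_l(x)+x^4/\delta_l^3$, differences within a cell of $\mathcal C_l$ satisfy
$$\frac{\|u\|_2}{\sqrt T}\le\frac{\|u_I\|_2}{\sqrt k}+\sqrt{X_l}+C\delta_l^{1/2}.\tag{7}$$
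The error terms form a geometric series:
$$\mathbb E\sum_{2^l\le k}2^{l/2}\big(\sqrt{X_l}+C\delta_l^{1/2}\big)\le C\sqrt k\sum_{2^l\le k}\delta_l^{-1/4}\le C\sqrt k.$$
Fix a list $I$ for which the sum is at most its expectation.

By thinness, $w(Y_I)\le3k$. So (F3) gives partitions $\mathcal A$ of $Y_I$ with $\gamma(\mathcal A)\le Ck$. For $2^l\le k$, let $\mathcal B_l$ be the common refinement on $Y$ of $\mathcal C_0,\dots,\mathcal C_l$ and the pullback of $\mathcal A_l$. For $2^l>k$, let $\mathcal B_l$ consist of singletons. Then $|\mathcal B_l|\le e^{(C+C_0)2^l}$, and (7) gives $\gamma(\mathcal B)\le C\sqrt{kT}$. Since $\operatorname{diam}Y\le9\sqrt{kT}$, the second half of (F3) finishes the proof. ∎

#### The Wigner function

Fix $E_1,\dots,E_T\in\mathcal E$ and put
$$\delta=\frac{6r_k}k,\qquad A_i=\frac{E_i-\lambda_{\min}(E_i)\mathbb 1}\delta,\qquad A(x)=\sum_ix_iA_i.$$
By (2), $\omega\le\delta\sqrt k$. The hypothesis on $k$ therefore gives
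$$\|A_i\|_F^2\le kB^2/\omega^2\le k2^k\le4^k.\tag{8}$$
Let $K$ be the convex hull of the origin and the vectors $(\operatorname{tr}A_i\rho)_{i\le T}$, so that $h_K(x)=\max\{0,\lambda_{\max}(A(x))\}$. Put $Q=K+[-1,1]^T$.

We check that $Q$ is $k$-thin. For any fixed state $\rho$,
$$h_K(x)\le\lambda_{\max}(A(x))+\max\{0,-\operatorname{tr}A(x)\rho\}.$$
For a list of length $j\le k$, apply Lemma 3.2 conditionally on the magnitudes of the Gaussians. Together with (2), this gives
$$\delta\,w(K_I)\le\sqrt{8j/k}\,r_k+\omega\sqrt j/2\le\delta\sqrt{jk}.$$
Splitting a longer list into blocks of length $k$ gives $w(K_I)\le\sqrt{jk}+j$. The cube adds at most $j$.

**Lemma 4.4.** *There is a continuous function $W:\mathbb R^T\to\mathbb R$, vanishing outside $Q$, such that:*

*(a) $\int e^{\langle x,z\rangle}W(z)\,dz\ge\frac12e^{h_K(x)}$ for all $x\in\mathbb R^T$;*

*(b) $|\int fW|\le e^{C(k+j)}\sup|f|$ for every bounded Borel function $f$ that depends on $j$ coordinates.*

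*Proof.* Let $\varphi(\zeta)=\big(\sinh(\zeta/4)/(\zeta/4)\big)^4$. This is the Laplace transform of a symmetric probability measure on $[-1,1]$. For $\zeta\in\mathbb C^T$, define the entire function
$$F(\zeta)=\Big(1+\operatorname{tr}\big[e^{A(\zeta)}-\mathbb 1-A(\zeta)\big]\Big)\prod_i\varphi(\zeta_i).$$
For Hermitian $X$ and $Y$, the Lie product formula gives
$$\|e^{X+\mathrm iY}\|\le e^{\lambda_{\max}(X)}.\tag{9}$$
Also $|\varphi(\zeta)|\le e^{|\operatorname{Re}\zeta|}$, $h_K\ge0$ and $h_Q=h_K+\|\cdot\|_1$. By (F4), $F$ is the Laplace transform of a distribution $W$ supported in $Q$. This distribution is real because $F(\bar\zeta)=\overline{F(\zeta)}$.

For real $\xi$, the inequality $|e^{\mathrm i\lambda}-1-\mathrm i\lambda|\le\lambda^2/2$ and (8) give
$$|F(\mathrm i\xi)|\le\big(1+4^k\|\xi\|_1^2\big)\prod_i|\varphi(\mathrm i\xi_i)|\le4^k\prod_i(1+|\xi_i|)^2|\varphi(\mathrm i\xi_i)|.$$
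Each factor in the last product is integrable and equals 1 at zero. By Fourier inversion, $W$ is a continuous function, and its marginal on any $j$ distinct coordinates $I$ is bounded by $4^kC^j$. That marginal is supported on $Q_I$, which has volume at most $e^{C(k+j)}$ by Lemma 4.1(a). This proves (b).

On the real line, $\varphi\ge1$ and $e^\lambda-1-\lambda\ge0$. Hence $F(x)\ge e^{h_K(x)}-h_K(x)\ge\frac12e^{h_K(x)}$, which is (a). ∎

#### Proof of the upper bound in Theorem 2.1

Apply Lemma 4.2 to $Q$ with $s=k$. Choose a point $y_\Gamma$ in each cell, and let $Y$ be the set of these points.

We first note that every bounded Borel function $f$ of $p$ coordinates satisfies
$$\Big|\int_\Gamma fW\Big|\le e^{C(k+p)}\sup_\Gamma|f|.\tag{10}$$
To see this, truncate the values of $f$ at $\pm\sup_\Gamma|f|$, which does not change the integral. Then expand $\mathbf 1_\Gamma$ by Lemma 4.2(b) and apply Lemma 4.4(b) to each term.

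Let $\eta=\sqrt{k/T}$ and define the real random variables
$$F_\Gamma=\int_\Gamma e^{\eta\langle g,z-y_\Gamma\rangle}W(z)\,dz.$$
Write $u=z-y_\Gamma$ and $u'=z'-y_\Gamma$. Taking the Gaussian expectation and expanding the exponential gives
$$\begin{aligned}\mathbb EF_\Gamma^2&=\int_\Gamma\!\int_\Gamma\exp\Big(\frac k{2T}\|u+u'\|_2^2\Big)W(z)W(z')\,dz\,dz'\\&=\sum_{p\ge0}\frac{(k/2)^p}{p!}\,\mathbb E_{I\in[T]^p}\int_\Gamma\!\int_\Gamma\prod_{i\in I}(u_i+u_i')^2\,W(z)W(z')\,dz\,dz'.\end{aligned}$$
The interchanges are valid because $W$ is bounded with compact support.

Apply (10) in each of the two variables, and use $|u_i+u_i'|\le(1+|u_i|)(1+|u_i'|)$. The last double integral is then at most
$$e^{C(k+p)}\sup_{u\in\Gamma-\Gamma}\prod_{i\in I}(1+|u_i|)^4$$
in absolute value. By Lemma 4.2(a),
$$\mathbb EF_\Gamma^2\le\sum_{p\ge0}\frac{(k/2)^p}{p!}e^{C(k+p)}\le e^{C'k}.\tag{11}$$

Lemma 4.4(a) gives, for every $g$,
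$$\tfrac12e^{\eta h_K(g)}\le\sum_\Gamma e^{\eta\langle g,y_\Gamma\rangle}F_\Gamma\le e^{\eta h_Y(g)}\sum_\Gamma|F_\Gamma|.$$
Take logarithms and expectations. There are at most $e^{Ck}$ cells, so Jensen's inequality and (11) yield $w(K)\le w(Y)+Ck/\eta$. Lemma 4.3 then gives $w(K)\le C\sqrt{kT}$. Finally, by (F1),
$$\mathbb E\lambda_{\max}\Big(\sum_t\epsilon_tE_t\Big)=\delta\,\mathbb E\lambda_{\max}(A(\epsilon))\le C\delta\sqrt{kT}=6C\sqrt{T/k}\;r_k.$$
Taking the supremum over $E_1,\dots,E_T$ and applying Lemma 3.1 proves the upper bound. ∎

### 4.2 Lower bounds and consequences

*Proof of the lower bound in Theorem 2.1.* Lemma 3.2 with $s=T$, $j=k$ and $a=(1,\dots,1)$ gives $r_k\le\sqrt{8k/T}\,r_T$. The underlying adversary repeats $k$ effects in blocks with random labels, as in [BL26]. ∎

*Proof of Corollary 2.3.* Theorem 2.1 with $k=n$ gives $r_n\ge c\eta n$. Hence some $E_1,\dots,E_n\in\mathcal E$ have a prediction set $K=\{(\operatorname{tr}E_i\rho)_{i\le n}\}$ with $w(K)\ge c\eta n$. The function $v(K,\cdot)$ is nonincreasing and $\ln(2/x)$ is integrable on $[0,1]$. So (F5) gives $c\eta n\le C\sqrt{n\,v(K,c'\eta)}$. The vertices of the resulting cube form the required code.

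Conversely, a code satisfies $\mathbb E\lambda_{\max}(\sum_{i\le s}\epsilon_iE_i)\ge\gamma s$. Lemma 3.2 then gives $r_T\ge\gamma\sqrt{sT/8}$. ∎

*Proof of Corollary 2.4.* Let $\mathcal E$ consist of the effects
$$\frac12\begin{pmatrix}\mathbb 1&X_t\\X_t^*&\mathbb 1\end{pmatrix}$$
on $\mathbb C^{2d}$. The expected largest eigenvalue of a randomly signed sum of these effects is half the expected norm of the corresponding sum of the $X_t$. Apply Lemma 3.2 with $s=T$, followed by the upper bound in Theorem 2.1. ∎

## 5 AI disclosure

This paper, including its proofs, was written by an AI system.

## References

- [ACHKN18] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS, 2018.
- [ACKK25] E. Anschuetz, C.-F. Chen, B. Kiani, R. King. Strongly interacting fermions are non-trivial yet non-glassy. Phys. Rev. Lett., 2025.
- [AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
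- [And69] R. F. V. Anderson. The Weyl functional calculus. J. Funct. Anal. 4, 1969.
- [BBvH23] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. Invent. Math. 234, 2023.
- [BL26] A. Bansal, J. Liu. Online learning of quantum states under structure. arXiv:2608.05740.
- [CHY16] H.-C. Cheng, M.-H. Hsieh, P.-C. Yeh. The learnability of unknown quantum measurements. arXiv:1501.00559.
- [CS11] N. Cesa-Bianchi, O. Shamir. Efficient online learning via randomized rounding. NeurIPS, 2011.
- [CW20] Y. Chen, X. Wang. More practical and adaptive algorithms for online quantum state learning. arXiv preprint, 2020.
- [GLWZ25] W. Gong, T. Li, X. Wang, Z. Zhang. Instance-optimal matrix multiplicative weight update and its quantum applications. arXiv:2509.08911.
- [HO22] M. Hastings, R. O'Donnell. Optimizing strongly interacting fermionic Hamiltonians. STOC, 2022.
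- [Hör90] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
- [KGKB25] R. King, D. Gosset, R. Kothari, R. Babbush. Triply efficient shadow tomography. PRX Quantum 6, 2025.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [MV02] S. Mendelson, R. Vershynin. Entropy, dimension and the Elton–Pajor theorem. arXiv:math/0201048.
- [Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- [RST15] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR 16, 2015.
- [SW20] R. Schwonnek, R. F. Werner. The Wigner distribution of $n$ arbitrary observables. J. Math. Phys. 61, 2020.
- [Tal14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- [TJ79] N. Tomczak-Jaegermann. Computing 2-summing norm with few vectors. Ark. Mat. 17, 1979.
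- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16, 1971.
- [XSW24] Z.-P. Xu, R. Schwonnek, A. Winter. Bounding the joint numerical range of Pauli strings by graph parameters. PRX Quantum 5, 2024.

## A Regret against adaptive adversaries

Linearizing the losses and applying the sequential symmetrization bound of [RST15] gives
$$R_T(\mathcal E)\le2\sup\mathbb E\lambda_{\max}\Big(\sum_t\epsilon_t\gamma_tE_t\Big).\tag{12}$$
The supremum is over $E_t\in\mathcal E$ and $\gamma_t\in[-L,L]$ that may depend on $\epsilon_1,\dots,\epsilon_{t-1}$.

### A.1 Proof of Theorem 2.5

The lower bound follows from $R_T\ge R_T^{\rm an}$. For the upper bound, let
$$K=\Big\{\Big(\frac{\operatorname{tr}E\rho-\lambda_{\min}(E)}\omega\Big)_{E\in\mathcal E}:\rho\text{ a state}\Big\}\subseteq[0,1]^m,\qquad\tau=\frac{r_k}{\omega\sqrt k}.$$
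By (2), $\tau\ge c$.

A cube of side $\theta$ in a projection of $K$ onto $v$ coordinates forces $r_v\ge\omega v\theta/2$. Theorem 2.1 gives $r_v\le C\omega\tau\sqrt v$ for every $v$. Hence $v(K,\theta)\le C\tau^2/\theta^2$ at every scale. Use (F5) for $\theta\ge m^{-1/2}$, and $N_\infty(K,\theta)\le(2/\theta)^m$ for smaller $\theta$. This gives
$$\int_0^1\sqrt{\ln N_\infty(K,\theta)}\,d\theta\le C\tau\ln^2(2m).$$
By Azuma's inequality, the process $z\mapsto\sum_t\epsilon_t\gamma_tz_{E_t}$ on $K$ is subgaussian for the metric $L\sqrt T\|z-z'\|_\infty$. Dudley's inequality and (12) give $R_T\le CL\omega\tau\sqrt T\ln^2(2m)$, as claimed. ∎

### A.2 Proof of Proposition 2.6

Take $M$ registers of $q=\lceil4\log_2M\rceil$ qubits each. Put $n=qM$ and $N=2^q-1$, so that $N\ge n^2$ for large $M$. For $\sigma\in\{\pm1\}^N$, let
$$|\psi_\sigma\rangle=\frac1{\sqrt2}|0\rangle+\frac1{\sqrt{2N}}\sum_{i=1}^N\sigma_i|i\rangle.$$
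An operator of *level* $j\in[M]$ has the form
$$X=|\psi_{\sigma^1}\rangle\langle\psi_{\sigma^1}|\otimes\cdots\otimes|\psi_{\sigma^{j-1}}\rangle\langle\psi_{\sigma^{j-1}}|\otimes|i\rangle\langle0|\otimes\mathbb 1,\qquad i\in[N].$$
Let $\mathcal E$ consist of all effects $(\mathbb 1+X+X^*)/2$. There are at most $MN2^{MN}=2^{\operatorname{poly}(n)}$ of them.

*Short horizons.* In (12), let $S_j$ be the sum of $\epsilon_t\gamma_tX_t$ over the rounds of level $j$, and put $S=\sum_jS_j$. Bounding $\|S_j\|$ by its Frobenius norm on the first $j$ registers, and using orthogonality of martingale differences, gives $\mathbb E\sum_j\|S_j\|^2\le L^2T$.

Operators of different levels satisfy $\|X^*X'\|\le|\langle i|\psi_\sigma\rangle|=1/\sqrt{2N}$. Hence, for $T\le n\le\sqrt N$,
$$\mathbb E\|S^*S\|\le L^2\big(T+T^2/\sqrt{2N}\big)\le2L^2T.$$
By (12), $R_T\le2\sup\mathbb E\|S\|\le3L\sqrt T$.

*A long horizon.* Play $M$ stages of $N$ rounds, so that $T=MN$. In round $i$ of stage $j$, use the effect of level $j$ defined by $\sigma^1,\dots,\sigma^{j-1}$ and $i$. Use the loss $-L\sigma^j_iz$, where $\sigma_i^j$ is a fresh random sign.

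Every learner has expected loss zero. The product state $\bigotimes_j|\psi_{\sigma^j}\rangle$ predicts $\frac12+\sigma_i^j/(2\sqrt N)$ in that round. Therefore
$$R_T\ge\tfrac12LM\sqrt N=\tfrac12L\sqrt{MT}=\Omega\big(L\sqrt{nT/\ln n}\big).\qquad∎$$

## B Regret for sets of Pauli observables

We prove Theorem 2.7. Spans and dimensions of Pauli strings are taken in $\mathbb F_2^{2n}$.

### B.1 Upper bound

**Lemma B.1.** *Suppose that a list $P_1,\dots,P_T$ from $\mathcal P$ spans a space of dimension at most $r$ and can be partitioned into $N$ independent sets. Put $\beta=\min(\beta_\star,r)$. Then*
$$\mathbb E\lambda_{\max}\Big(\sum_tg_tP_t\Big)\le C\sqrt{\beta Nr}.$$

*Proof.* Let $\mathcal Z$ be the compact convex set of $z\in\mathbb R_+^T$ with $\sum_{t\in S}z_t^2\le\beta$ for every independent sublist $S$. It contains $(|\operatorname{tr}P_t\rho|)_t$ for every state $\rho$. Put $H(x)=\sum_tx_tP_t$ and $Z(x)=d^{-1}\operatorname{tr}e^{H(x)}$.

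*Derivatives of $Z$.* Fix a tuple $\mathbf t\in[T]^p$. Let $z^*$ maximize $\prod_jz_{t_j}^2$ over $\mathcal Z$, and call the maximum $\mu(\mathbf t)>0$. First-order optimality gives $\sum_jz_{t_j}/z^*_{t_j}\le p$ for all $z\in\mathcal Z$. By (9), $|Z(\sum_j\zeta_je_{t_j})|\le e^p$ on the polydisc $|\zeta_j|\le1/z^*_{t_j}$. Cauchy's estimate yields
$$|\partial_{t_1}^2\cdots\partial_{t_p}^2Z(0)|\le(2e)^p\mu(\mathbf t).\tag{13}$$

*Counting tuples.* We claim that
$$\sum_{\mathbf t\in[T]^p}\mu(\mathbf t)\le2^{6r}(12\beta N)^p.\tag{14}$$
Let $l_j\ge0$ be the least integer with $(z_{t_j}^*)^2\le2^{l_j}\beta/r$. Scan the positions in decreasing order of $z^*_{t_j}$, and greedily select a basis, indexed by $G\subseteq[p]$. Since $|G|\le r$ and $z^*\in\mathcal Z$, we have $\sum_{j\in G}2^{l_j}\le3r$. Put $V_l=\operatorname{span}\{P_{t_i}:i\in G,\ l_i\ge l\}$. Every $j\notin G$ has $P_{t_j}\in V_{l_j}$. Therefore
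$$\mu(\mathbf t)\le2^{3r}\Big(\frac\beta r\Big)^p\prod_{j\notin G}\sum_{l\ge0}2^l\,\mathbf 1[P_{t_j}\in V_l].$$

We sum the right side over all possible data. There are at most $2^p$ choices of $G$, at most $2^{3r}$ choices of $(l_j)_{j\in G}$, and at most $(Nr)^{|G|}$ choices of $(t_j)_{j\in G}$. These determine the spaces $V_l$. Each $V_l$ contains at most $N\dim V_l$ entries of the list. Summing over one remaining index $t_j$ thus contributes at most
$$N\sum_l2^l\dim V_l\le2N\sum_{i\in G}2^{l_i}\le6Nr.$$
Multiplying these bounds proves (14).

*Conclusion.* Expanding $Z$ in its Taylor series and using (13) and (14) gives
$$\mathbb EZ(\eta g)=\sum_{p\ge0}\frac{\eta^{2p}}{2^pp!}\sum_{\mathbf t\in[T]^p}\partial_{t_1}^2\cdots\partial_{t_p}^2Z(0)\le2^{6r}\exp(12e\beta N\eta^2).$$
The projector $\Pi$ onto the top eigenspace of $H(x)$ is a polynomial in $H(x)$. It is therefore a combination of at most $2^r$ Pauli strings, each with a coefficient of modulus at most $\operatorname{tr}\Pi/d$. Since $\|\Pi\|=1$, this forces $\operatorname{tr}\Pi/d\ge2^{-r}$. Hence $e^{\lambda_{\max}(H(x))}\le2^rZ(x)$. By Jensen's inequality,
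$$\mathbb E\lambda_{\max}(H(g))\le\frac{7r\ln2}\eta+12e\beta N\eta.$$
Optimizing over $\eta>0$ proves the lemma. ∎

Now take any list $P_1,\dots,P_T$ from $\mathcal P$, and repeatedly remove a maximal independent sublist. Each removed sublist spans all the later ones. Let group $j$ consist of the removed sublists with size in $(2^{j-1},2^j]$, and let $T_j$ be their total length. Group $j$ spans a space of dimension at most $2^j$ and consists of at most $2T_j/2^j$ independent sets. It is empty unless $2^j<4n$.

Lemma B.1, (F1) and the Cauchy–Schwarz inequality give
$$\mathbb E\lambda_{\max}\Big(\sum_t\epsilon_tP_t\Big)\le C\sum_{2^j<4n}\sqrt{\min(\beta_\star,2^j)\,T_j}\le C\sqrt{\beta_\star T\ln(4n/\beta_\star)}.$$
This bounds $r_T$ for every $T\ge1$. The announced bound follows from Lemma 3.1, and the adaptive bound follows from Theorem 2.5 with $k=n$.

### B.2 Lower bound

Let $S$ and $\rho$ attain $\beta_\star$, and put $a_P=\operatorname{tr}P\rho$ for $P\in S$. The set $S$ is independent and the symplectic form on $\mathbb F_2^{2n}$ is nondegenerate. Conjugating $\rho$ by a suitable Pauli string therefore multiplies the numbers $a_P$ by any prescribed signs. Hence, for all signs $\epsilon$,
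$$\lambda_{\max}\Big(\sum_{P\in S}\epsilon_Pa_PP\Big)\ge\|a\|_2^2=\beta_\star.$$
Lemma 3.2 with $s=T\ge2n\ge|S|$ gives $\beta_\star/2\le\sqrt{8\beta_\star/T}\,r_T$. Thus $R_T\ge R_T^{\rm an}\ge L\sqrt{\beta_\star T/32}$. ∎
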